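\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bis}{\mathrel{\underline{\leftrightarrow}}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\w}[1]{\mathsf{#1}}

\begin{document}

\title{\bf Equivalence and simplification of action models over a finite vocabulary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two action models are equivalent if they update every Kripke model to bisimilar results. The known characterizations of this relation, and the known method of minimizing the event space under it, rely on propositions that occur in no precondition. We ask what becomes of both problems when Kripke models and preconditions share a finite vocabulary $P$.

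The resulting $P$-equivalence is strictly coarser than the usual one. For two action models with $m$ events in total, $\log_2 m+O(1)$ unused propositions are sufficient, and in the worst case necessary, to close the gap. We prove that $P$-equivalence is nevertheless decidable, and in fact EXPTIME-complete.

Minimization, however, becomes impossible. For every finite $P$ and every set of at least two labels, it is undecidable whether a given action model with $373$ events is $P$-equivalent to one with fewer events. In this setting no computable function bounds the modal depth that a minimal model needs, whereas under the usual equivalence the depth never has to increase.
\end{abstract}

\section{Introduction}

An action model describes a change of information and acts on Kripke models by the product update \cite{BMS}. The question of when two action models have the same effect was answered by van Eijck, Ruan and Sadzik \cite{ERS}, and further characterizations are due to Sietsma and van Eijck \cite{SE} and to Li \cite[Theorem 1]{Li}. The necessity of these conditions goes back to a canonical Kripke model in which each world is marked by a fresh proposition. The marks force a bisimulation between two updates to relate only copies of the same world. An application, however, usually comes with a finite vocabulary $P$, all of which may occur in preconditions. An update can then erase the only difference between two worlds, and a copy of one can stand in for a copy of the other. We study equivalence on the Kripke models over $P$, which does not seem to have been considered before. We determine, up to an additive constant, how many fresh propositions restore the usual equivalence (Theorem \ref{TheFresh}), and we decide $P$-equivalence in exponential time (Theorem \ref{TheDecide}). The nearest decidability results concern tree transducers \cite{SMK,BPS}. Those of \cite{BPS} cover unordered trees, but children there form multisets, whose sum is encoded as a product of polynomials, while bisimulation treats children as sets. Our method is closer to the treatment of disequality constraints on ranked trees in \cite{CJ}. It uses representative families in the sense of Monien \cite{Monien}, and bounds their size by a linear algebra argument of the kind used by Frankl \cite{Frankl}.

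The second problem is simplification. Li proves that an equivalent action model with the fewest events can be found without increasing the modal depth, and hence can be computed \cite[Theorems 5 and 6]{Li}. That paper closes by observing that saving events may complicate the preconditions. Our main result is that over a finite vocabulary, with at least two labels, both theorems fail: minimality is undecidable (Theorem \ref{TheMin}), and the depth needed to save one event has no computable bound (Corollary \ref{CorDepth}). Choosing preconditions for given events resembles modal unification. Unification was proved undecidable in the presence of the universal modality by Wolter and Zakharyaschev \cite{WZ}, and recently for the basic modal logic by Pawlowski \cite{Paw}. The latter result prompted our reduction, and from the former we take the idea of a formula that locates a defect of the model. We do not know how to turn an arbitrary unification problem into a minimization problem. We therefore give a direct proof for a special shape of problem, without claiming novelty for its consequences for unification. The proof adapts the semi-kernel construction of Chv\'atal and Lov\'asz \cite{CL}.

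Section \ref{SecPre} fixes the notation and reduces $P$-equivalence to finite trees. Section \ref{SecFresh} counts fresh propositions, and Section \ref{SecDecide} gives the decision algorithm. Section \ref{SecMin}, which depends only on Section \ref{SecPre}, proves the undecidability of minimization. Section \ref{SecComp} classifies both problems, and Section \ref{SecConc} lists what remains open.

\section{Preliminary definitions and results}
\label{SecPre}

\begin{definition}[vocabulary, modal language]
Fix a finite nonempty set $A$ of labels and a countably infinite set $\cP$ of propositions. A vocabulary is a set $P\subseteq\cP$. Its language $\cL_P$ is given by
\[
\phi\Coloneqq\top\mid p\mid\lnot\phi\mid\phi\lor\phi\mid\lozenge_a\phi\qquad(p\in P,\ a\in A),
\]
with the usual abbreviations and semantics \cite{BRV}. For a word $\alpha=a_1\cdots a_k$ over $A$, we write $\dia{\alpha}$ for $\lozenge_{a_1}\cdots\lozenge_{a_k}$ and $[\alpha]$ for its dual. We write $w\xrightarrow{\alpha}v$ if a path labelled $\alpha$ leads from $w$ to $v$. The empty word is $\varepsilon$.
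\end{definition}

\begin{definition}[models, update]
A Kripke model $\cM$ over $P$ consists of a set of worlds, a valuation $Val(w)\subseteq P$ for each world, relations $\to_a$ for $a\in A$, and a set of actual worlds. An action model $\cA$ over $P$ consists of a finite set $E^\cA$ of events, a precondition $Pre(x)\in\cL_P$ for each event, relations $\to_a$, and a set $E_0^\cA$ of actual events. Its frame is what remains when the preconditions are forgotten. An event $x$ is enabled at $w$ if $w\vDash Pre(x)$.

The worlds of $\cM\otimes\cA$ are the pairs $(w,x)$ with $x$ enabled at $w$. Such a pair has the valuation of $w$, and is actual if both components are. We put $(w,x)\to_a(v,y)$ iff $w\to_av$ and $x\to_ay$.
\end{definition}

\begin{definition}[$P$-equivalence]
A bisimulation relates only worlds with equal valuations, and matches each $a$-successor on either side with a related $a$-successor on the other side (Zig and Zag). We write $\cM\bis\mathcal N$ if some bisimulation relates each actual world on either side to an actual world on the other side. Action models $\cA,\cB$ over $P$ are $P$-equivalent, written $\cA\equiv_P\cB$, if $\cM\otimes\cA\bis\cM\otimes\cB$ for every Kripke model $\cM$ over $P$. The usual equivalence $\equiv$ is $\equiv_\cP$.
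\end{definition}

\begin{definition}[type]
When $\cA$ and $\cB$ are compared, $E$ denotes the disjoint union of their event sets, and $E(w)$ the set of its events enabled at $w$. The type of $w$ consists of its valuation and of the subformulas of preconditions that are true at $w$.
\end{definition}

\begin{remark}\label{RemType}
The type of $w$ determines $E(w)$. It is itself determined by the valuation and the true subformulas of the form $\lozenge_a\phi$. So it is unchanged if a successor is replaced by one or more successors of the same type. It is also unchanged if successors are deleted while a witness is kept for each of these subformulas.
\end{remark}

\begin{definition}[tree, output]
Let $\cT_P$ be the least set that contains every pair $t=(V,S)$ with $V\subseteq P$ and $S$ a finite subset of $A\times\cT_P$. We call $t$ a tree and the members of $S$ its edges. We regard $t$ as a world with valuation $V$ that has the $a$-successor, or child, $s$ for each $(a,s)\in S$. Define recursively
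\[
S\cdot x\coloneqq\{(a,s\cdot x')\mid(a,s)\in S,\ x\to_ax',\ x'\in E(s)\},\qquad t\cdot x\coloneqq(V,S\cdot x).
\]
The trees $t\cdot x$ with $x\in E(t)$ are the outputs of $t$. Let $t\cdot\cA\coloneqq\{t\cdot x\mid x\in E_0^\cA\cap E(t)\}$.
\end{definition}

By induction on the height, bisimilar trees are equal, and the world $(t,x)$ of the update is bisimilar to $t\cdot x$.

\begin{lemma}\label{LemTree}
For every vocabulary $P$, we have $\cA\equiv_P\cB$ iff $t\cdot\cA=t\cdot\cB$ for all $t\in\cT_P$.
\end{lemma}
\begin{proof}
For the necessity, make $t$ the only actual world.

For the sufficiency, let $\cM$ be a Kripke model over $P$, possibly infinitely branching. On the pairs $(w,x)$ with $x\in E(w)$, consider the ordinal approximations $\sim_\lambda$ of bisimilarity. Here $\sim_0$ is total, $\sim_{\lambda+1}$ requires equal valuations and Zig and Zag with respect to $\sim_\lambda$, and limits are intersections. These relations decrease and stabilize at the largest bisimulation. We claim that for each $\lambda$ and each finite set $U$ of worlds there are trees $t_w$ ($w\in U$), with $t_w$ of the type of $w$, such that
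\[
t_w\cdot x=t_v\cdot y\ \Longrightarrow\ (w,x)\sim_\lambda(v,y)\qquad(w,v\in U,\ x\in E(w),\ y\in E(v)).
\]
For $\lambda=0$, unravel $w$ up to the depth of the preconditions. At a limit, $\sim_\lambda$ agrees with an earlier approximation on the finitely many pairs concerned.

For $\lambda+1$, form a finite set $U'$ as follows. Take a witness for each subformula $\lozenge_a\phi$ true at a world of $U$. Whenever Zig or Zag with respect to $\sim_\lambda$ fails between two pairs over $U$, take also the world of one unmatched successor. Let $t'_{w'}$ be the trees given for $\lambda$ and $U'$, and put
\[
t_w\coloneqq\bigl(Val(w),\{(a,t'_{w'})\mid w\to_aw',\ w'\in U'\}\bigr).
\]
The types are right by Remark \ref{RemType}. If $(w',x')$ is the chosen $a$-successor of $(w,x)$ that is unmatched at $(v,y)$, then $(a,t'_{w'}\cdot x')$ is an edge of $t_w\cdot x$ and not of $t_v\cdot y$. Different valuations also give different outputs. This proves the claim.

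Now let $w$ be actual, and apply the claim to $U=\{w\}$ and a stable $\lambda$. Since $t_w\cdot\cA=t_w\cdot\cB$, each actual $(w,x)$ of either update is bisimilar to an actual $(w,y)$ of the other.
\end{proof}

\begin{definition}[tile system]
A tile system $T$ consists of tiles $1,\dots,N$ and two binary relations $R_1,R_2$ on them. A tiling is a map $f$ from $\mathbb Z^2$ to the tiles with $R_1(f(i,j),f(i+1,j))$ and $R_2(f(i,j),f(i,j+1))$ for all $i,j$.
\end{definition}

By compactness, a tiling exists iff such a map exists on $\mathbb N^2$. We use the following classical theorem.

\begin{proposition}[\cite{Berger}]\label{ProBerger}
The set of tile systems without a tiling is $\Sigma^0_1$-complete.
\end{proposition}

\section{The number of fresh propositions}
\label{SecFresh}

\begin{theorem}\label{TheFresh}
Let $P\subseteq P'$ be finite vocabularies and $k\coloneqq|P'\setminus P|$.
\begin{enumerate}
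\item If $\cA$ and $\cB$ are over $P$ and $|E|\le2^k$, then $\cA\equiv_{P'}\cB$ iff $\cA\equiv\cB$.
\item There are $\cA$ and $\cB$ over $P$ with $|E|=2^{k+2}+5$ such that $\cA\equiv_{P'}\cB$ and $\cA\not\equiv\cB$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. By Lemma \ref{LemTree}, it suffices to find for each $t=(V,S)\in\cT_\cP$ a tree $t^*\in\cT_{P'}$ that satisfies the same formulas of $\cL_P$, and for which $t^*\cdot x=t^*\cdot y$ implies $t\cdot x=t\cdot y$. Call the part of the root valuation in $P'\setminus P$ the colour of a tree. The two requirements do not depend on the colour of $t^*$.

We use induction on the height. For $e=(a,s)\in S$, let $x\approx_ey$ mean $\{(a,s^*)\}\cdot x=\{(a,s^*)\}\cdot y$. This equivalence relation on $E$ does not depend on the colour of $s^*$, and it implies $\{e\}\cdot x=\{e\}\cdot y$. A proper refinement increases the number of classes, so the intersection of all $\approx_e$ is already attained by at most $2^k-1$ chosen edges. Let $t^*$ have the valuation $V\cap P$ and the edges $(a,s^*)$ for $(a,s)\in S$. Give the children on the chosen edges distinct nonempty colours, and all others the empty colour. If $t^*\cdot x=t^*\cdot y$, then comparing children colour by colour gives $x\approx_ey$ for the chosen edges, hence for all edges. Thus $t\cdot x=t\cdot y$.

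2. Fix $a\in A$, let $n\coloneqq2^k+1$, and let $\chi_i\coloneqq\dia{a^i}\top\land[a^{i+1}]\bot\land\bigwedge_{p\in P}\lnot p$ for $1\le i\le n$. The model $\cB$ has events $z_i$ with precondition $\chi_i$, and actual events $y_i$ with precondition $\bigwedge_j\lozenge_a\chi_j$. Its arrows are $y_i\to_az_j$ for $j\ne i$. The model $\cA$ is a copy of $\cB$ with one more actual event $x$, which has the precondition of the $y_i$ and $a$-arrows to all $z_j$. So $|E|=4n+1$.

Let $x$ be enabled at $t$, and let $C_j$ be the set of valuations of the $a$-children of $t$ that satisfy $\chi_j$. Then $t\cdot x=t\cdot y_i$ iff $C_i\subseteq\bigcup_{j\ne i}C_j$. So $t\cdot\cA\ne t\cdot\cB$ iff every $C_i$ contains a valuation that lies in no other $C_j$. This can be arranged over $\cP$. It cannot over $P'$, where only $2^k<n$ valuations are available.
\end{proof}

\begin{remark}
The case $k=0$ shows that $\equiv_P$ is strictly coarser than $\equiv$ for every finite $P$. The emulations of \cite{ERS,SE,Li} are therefore sufficient but not necessary for $P$-equivalence.
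\end{remark}

\section{A finite set of trees for the determination of $P$-equivalence}
\label{SecDecide}

In this section $P$ is finite, and $n$ is the size of the input $(A,P,\cA,\cB)$. So $n$ bounds $|A|$, $|P|$, $|E|$ and the number of subformulas of preconditions. Put
\[
k\coloneqq20n,\qquad L\coloneqq2n^2k,\qquad r\coloneqq5n^3k,\qquad q\coloneqq3n^3r^2.
\]
Then $nq=30000\,n^{12}<2^k$. Note that one edge contributes at most $n$ elements to a set $S\cdot x$.

\begin{definition}[representation]
Let $g,t\in\cT_P$ and $Z\subseteq\cT_P$. We write $g\preceq_Zt$ if the following hold.
\begin{description}
\item[Type] $g$ and $t$ have the same type.
\item[Separation] For $x,y\in E(t)$, if $g\cdot x=g\cdot y$, then $t\cdot x=t\cdot y$.
\item[Avoidance] For $x\in E(t)$, if $g\cdot x\in Z$, then $g\cdot x=t\cdot x$.
\end{description}
A set $G\subseteq\cT_P$ represents $t$ if for every $Z$ with $|Z|\le q$ there is $g\in G$ with $g\preceq_Zt$.
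\end{definition}

Each relation $\preceq_Z$ is transitive. The next two lemmas pass representation from children to parents without any loss in $q$. As in colour reduction \cite{Linial}, the reason is that a few possible children give very many sets of children.

\begin{lemma}\label{LemPrune}
Let $t=(V,S)$ and $|Z|\le q$. There is $S'\subseteq S$ with $|S'|\le r$ and $(V,S')\preceq_Zt$.
\end{lemma}
\begin{proof}
Put into a set $S_0$ one witnessing edge for each subformula $\lozenge_a\phi$ true at $t$. For all $x,y\in E(t)$ with $S\cdot x\not\subseteq S\cdot y$, put in one edge that contributes an element of $S\cdot x\setminus S\cdot y$ to $S\cdot x$. Then $|S_0|\le n+n^2$, and every set between $S_0$ and $S$ gives Type and Separation.

As long as some $x\in E(t)$ satisfies $0<|S\cdot x\setminus S_0\cdot x|<L$, add fewer than $L$ edges of $S$ to $S_0$ so that $S_0\cdot x=S\cdot x$. This happens at most once for each $x$. Afterwards each $x\in E(t)$ either satisfies $S_0\cdot x=S\cdot x$, or satisfies $|S\cdot x\setminus S_0\cdot x|\ge L$. In the second case call $x$ large.

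For each large $x$, draw $k$ elements of $S\cdot x\setminus S_0\cdot x$ uniformly and independently, and for each of them take an edge of $S$ that contributes it to $S\cdot x$. Let $S'$ be $S_0$ together with all these edges. Then
\[
|S'|\le n+n^2+nL+nk\le r,\qquad|S'\cdot x\setminus S_0\cdot x|\le n^2k=L/2\quad\text{for all }x.
\]
Fix a large $x$ and $(V,Y)\in Z$. The equality $S'\cdot x=Y$ requires that $|Y\setminus S_0\cdot x|\le L/2$ and that all $k$ draws for $x$ lie in $Y\setminus S_0\cdot x$. So it has probability at most $2^{-k}$. Since $nq<2^k$, some outcome has $(V,S'\cdot x)\notin Z$ for all large $x$. The other events satisfy $S'\cdot x=S\cdot x$, so Avoidance holds.
\end{proof}

\begin{lemma}\label{LemExchange}
Let $G$ represent every child of $t=(V,S)$, and let $|Z|\le q$. There is $S'\subseteq A\times G$ with $|S'|\le r$ and $(V,S')\preceq_Zt$.
\end{lemma}
\begin{proof}
By Lemma \ref{LemPrune} and transitivity, we may assume that $S$ consists of at most $r$ edges $(a_i,s_i)$. Let $J\coloneqq n^2r+1$. For all $i$ and $1\le j\le J$, one after another, choose $g_{ij}\in G$ with $g_{ij}\preceq_{Y_{ij}}s_i$. Here $Y_{ij}$ consists of the outputs of all children of $t$ and of all previously chosen trees. The choice is possible because $|Y_{ij}|\le nr(J+1)\le q$. For outputs of the chosen trees we have
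\begin{equation}\label{EqOld}
g_{ij}\cdot x=g_{i'j'}\cdot y\ \text{ and }\ (i,j)\ne(i',j')\quad\Longrightarrow\quad s_i\cdot x=g_{ij}\cdot x=s_{i'}\cdot y.
\end{equation}
Indeed, suppose that $(i',j')$ is the later pair. The common value lies in $Y_{i'j'}$, so it equals $s_{i'}\cdot y$. It therefore lies in $Y_{ij}$, so it equals $s_i\cdot x$.

Call $x\in E(s_i)$ new at $(i,j)$ if $g_{ij}\cdot x\ne s_i\cdot x$. For each $i$, repeat the following step: if some $x$ is new at one or more, but at most $nr$, of the remaining pairs $(i,j)$, discard those pairs. Each $x$ causes at most one step, so at most $n^2r<J$ pairs are discarded for each $i$. Let $S_1$ consist of the edges $(a_i,g_{ij})$ of the remaining pairs. It has three properties.
\begin{enumerate}
\item $(V,S_1)$ has the type of $t$, because some pair remains for each $i$.
\item $S_1\cdot x=S_1\cdot y$ implies $S\cdot x=S\cdot y$. Indeed, the map $(a_i,g_{ij}\cdot x')\mapsto(a_i,s_i\cdot x')$ is well defined by \eqref{EqOld} and Separation, and it sends $S_1\cdot x$ onto $S\cdot x$ for every $x$.
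\item For each $x$, either $S_1\cdot x=S\cdot x$ or $|S_1\cdot x|>nr$. Indeed, if the two sets differ, then some $x'$ with $x\to_{a_i}x'$ is new at a remaining pair $(i,j)$. It is then new at more than $nr$ remaining pairs with this $i$, and the corresponding outputs are distinct by \eqref{EqOld}.
\end{enumerate}
Lemma \ref{LemPrune} gives $S'\subseteq S_1$ with $|S'|\le r$ and $(V,S')\preceq_Z(V,S_1)$. Type and Separation with respect to $t$ follow from 1 and 2. If $x\in E(t)$ and $(V,S'\cdot x)\in Z$, then $S_1\cdot x=S'\cdot x$. This set has at most $nr$ elements, so it equals $S\cdot x$ by 3.
\end{proof}

\begin{algorithm}
\caption{Determine $P$-equivalence}
\label{AlgMain}
\begin{algorithmic}[1]
\Require $A$, $P$, $\cA$, $\cB$.
\State $G\gets\emptyset$.
\Loop
\State $C\gets\{(V,S)\mid V\subseteq P,\ S\subseteq A\times G,\ |S|\le r\}$.
\State $O\gets\{g\cdot x\mid g\in G,\ x\in E(g)\}$.
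\If{there are $t\in C$ and $Z\subseteq O$ with $|Z|\le q$ such that no $g\in G$ has $g\preceq_Zt$}
\State Add one such $t$ to $G$.
\Else
\State \Return whether $g\cdot\cA=g\cdot\cB$ for all $g\in G$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{LemSize}
Algorithm \ref{AlgMain} adds at most $4^nn^n(q+1)^n$ trees to $G$.
\end{lemma}
\begin{proof}
Group the added trees by their type and by which of their outputs are equal. There are at most $4^nn^n$ groups. Let $t_1,t_2,\dots$ be one group in order of addition, and let $Z_j$ be the set that caused the addition of $t_j$. For $i<j$, the relation $t_i\preceq_{Z_j}t_j$ fails, and it can only fail by Avoidance. So $t_i\cdot x\in Z_j\setminus\{t_j\cdot x\}$ for some $x\in E(t_j)$. Take an injection $\nu:\cT_P\to\mathbb Q$, and define points and polynomials by
\[
p_j\coloneqq\bigl(\nu(t_j\cdot x)\bigr)_{x\in E(t_j)},\qquad F_j\coloneqq\prod_{x\in E(t_j)}\ \prod_{z\in Z_j\setminus\{t_j\cdot x\}}\bigl(X_x-\nu(z)\bigr).
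\]
Then $F_j(p_j)\ne0$, and $F_j(p_i)=0$ for $i<j$. Hence the $F_j$ are linearly independent. They have degree at most $q$ in each of at most $n$ variables, so there are at most $(q+1)^n$ of them.
\end{proof}

\begin{theorem}\label{TheDecide}
For finite $P$, Algorithm \ref{AlgMain} decides $\cA\equiv_P\cB$ in time $2^{n^{O(1)}}$. If $\cA\not\equiv_P\cB$, then a Kripke model over $P$ with $2^{O(n\log n)}$ worlds distinguishes them.
\end{theorem}
\begin{proof}
By Lemma \ref{LemSize}, $|G|\le2^{O(n\log n)}$ throughout. Both $G$ and $O$ are closed under children, so we store them as graphs with one node per tree. A round examines at most $2^n(n|G|+1)^{r+q}$ pairs $(t,Z)$, each in time polynomial in $n$ and $|G|$. This gives the time bound.

The final set $G$ represents every tree $t$, by induction on the height. Indeed, given $Z$ with $|Z|\le q$, Lemma \ref{LemExchange} yields $t'\in C$ with $t'\preceq_Zt$. Since the algorithm has stopped, some $g\in G$ satisfies $g\preceq_{Z\cap O}t'$. All outputs of $g$ lie in $O$, so $g\preceq_Zt'\preceq_Zt$.

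If $g\preceq_\emptyset t$, then $g\cdot\cA=g\cdot\cB$ implies $t\cdot\cA=t\cdot\cB$. So the answer is correct by Lemma \ref{LemTree}. When it is negative, $G$ with a suitable actual world is the required model.
\end{proof}

\section{Minimize the event space of an action model under $P$-equivalence}
\label{SecMin}

In this section $P$ is finite, possibly empty, and $A$ contains two labels $0$ and $1$. All words are over $\{0,1\}$, and $T=(N,R_1,R_2)$ is a tile system. We build an action model from which one event can be saved exactly when, at every world of a certain kind, a cycle of events can be made to produce a finite output. This is impossible if the Kripke model has the matching cycles, and those cycles will form a grid.

\begin{definition}[defect]
Let $\omega=\beta\ell$ be a word with last letter $\ell$, and let $\theta\in\cL_P$. Define
\[
\Delta_\omega(\theta)\coloneqq\theta\land\dia{\beta}\square_\ell\lnot\theta.
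\]
\end{definition}

Thus $\Delta_\omega(\theta)$ certifies that some $\beta$-path cannot be closed by an $\ell$-arrow. The next lemma merges any finite number of such certificates into one, at the price of two $\omega$-steps. Its two passes are those used to construct a semi-kernel of a digraph \cite{CL}.

\begin{lemma}\label{LemKernel}
Let $\omega=\beta\ell$ and $\theta_1,\dots,\theta_n\in\cL_P$. There is $Q\in\cL_P$ such that
\begin{enumerate}
\item $Q\vDash\dia{\beta}\square_\ell\lnot Q$;
\item $\Delta_\omega(\theta_i)\vDash Q\lor\dia{\omega}Q\lor\dia{\omega\omega}Q$ for every $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $G_i$ for increasing $i$, and then $Q_i$ for decreasing $i$, by
\[
G_i\coloneqq\Delta_\omega(\theta_i)\land\bigwedge_{j<i}[\omega]\lnot G_j,\qquad Q_i\coloneqq G_i\land\bigwedge_{j>i}[\omega]\lnot Q_j.
\]
Let $G\coloneqq\bigvee_iG_i$ and $Q\coloneqq\bigvee_iQ_i$.

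Suppose $w\vDash Q_i$. Take $v$ with $w\xrightarrow{\beta}v$ and $v\vDash\square_\ell\lnot\theta_i$. An $\ell$-successor of $v$ falsifies $\theta_i$, hence $Q_i$. Being an $\omega$-successor of $w$, it also falsifies $G_j$, hence $Q_j$, for $j<i$, and it falsifies $Q_j$ for $j>i$. This proves 1. For 2, the definitions give $\Delta_\omega(\theta_i)\vDash G\lor\dia{\omega}G$ and $G\vDash Q\lor\dia{\omega}Q$.
\end{proof}

\begin{definition}[test, lasso]
The five blocks are the words $\w a\coloneqq000$, $\w b\coloneqq001$, $\w c\coloneqq010$, $\w u\coloneqq011$ and $\w v\coloneqq100$. The six tests are the following pairs $(\pi,\omega)$ of words:
\[
(\varepsilon,\w{uau}),\quad(\w{ua},\w{uu}),\quad(\varepsilon,\w{ubv}),\quad(\w{ub},\w{vu}),\quad(\w u,\w{abc}),\quad(\w u,\w{cba}).
\]
The eighteen lassos are the pairs $(\alpha,\omega)$ where $(\pi,\omega)$ is a test and $\alpha\in\{\pi,\pi\omega,\pi\omega\omega\}$. Each lasso satisfies $|\alpha\omega|\le D\coloneqq30$.
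\end{definition}

\begin{definition}
For each tile $i$, let $\tau_i\coloneqq\dia{1^{D+i+3}}\top\land[1^{D+i+4}]\bot$. Define
\begin{align*}
\mu\coloneqq{}&[1^{D+N+6}]\bot,\qquad\kappa\coloneqq\lnot\mu\land\square_0\lnot\mu\land\square_1\lnot\mu,\\
\gamma\coloneqq{}&\bigwedge_{|\sigma|\le D}[\sigma]\Bigl(\mu\land\lozenge_0\top\land\lozenge_1\top\land\bigwedge_{p\in P}\lnot p\Bigr)\land[\w u]\bigvee_{i=1}^N\Bigl(\tau_i\land[\w a]\bigvee_{j:R_1(i,j)}\tau_j\land[\w b]\bigvee_{j:R_2(i,j)}\tau_j\Bigr).
\end{align*}
The formulas $\tau_i$ exclude one another. Moreover $\gamma\vDash\mu$ and $\mu\vDash\lnot\kappa$.
\end{definition}

\begin{lemma}\label{LemSignal}
Suppose that $T$ has no tiling. Then for each test $(\pi,\omega)$, with $\omega=\beta\ell$, there is $Q_\omega\in\cL_P$ with $Q_\omega\vDash\dia{\beta}\square_\ell\lnot Q_\omega$, such that
\[
\gamma\vDash\bigvee_{(\alpha,\omega)\text{ a lasso}}\dia{\alpha}Q_\omega.
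\]
\end{lemma}
\begin{proof}
Let $\Gamma$ consist of $\gamma$ and of the formulas $[\pi]\lnot\Delta_\omega(\theta)$ for all tests $(\pi,\omega)$ and all $\theta\in\cL_P$. We show that $\Gamma$ is unsatisfiable.

Suppose otherwise. Consider the standard canonical model for $\cL_P$ \cite[Section 4.2]{BRV}. Its worlds are the maximal consistent sets, each world satisfies exactly its members, and $s'\to_\ell s$ iff $\lozenge_\ell\theta\in s'$ for all $\theta\in s$. Take a world $o\supseteq\Gamma$.

Let $(\pi,\beta\ell)$ be a test and $o\xrightarrow{\pi}s\xrightarrow{\beta}s'$. For each $\theta\in s$ we have $[\beta]\lozenge_\ell\theta\in s$, and so $\lozenge_\ell\theta\in s'$. Hence $s'\to_\ell s$. By $\gamma$, a path from $o$ of length at most $D$ can be extended by either letter. So for each test $(\pi,\omega'\w z)$ with last block $\w z$,
\begin{equation}\label{EqReturn}
o\xrightarrow{\pi}s\xrightarrow{\omega'}s'\quad\Longrightarrow\quad s'\xrightarrow{\w z}s.
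\end{equation}

Let $X\coloneqq\{s\mid o\xrightarrow{\w u}s\}$. By $\gamma$, the set $X$ is nonempty, and its members have $\w a$-successors and $\w b$-successors. Suppose $s\in X$ and $s\xrightarrow{\w a}s'$. Then \eqref{EqReturn} for the first test gives $s'\xrightarrow{\w u}o$, and for the second test it gives $o\xrightarrow{\w u}s'$. So $X$ is closed under $\w a$-successors. The third and fourth tests show in the same way that $X$ is closed under $\w b$-successors.

Choose $s_{i,j}\in X$ for $(i,j)\in\mathbb N^2$ with $s_{i,0}\xrightarrow{\w a}s_{i+1,0}$ and $s_{i,j}\xrightarrow{\w b}s_{i,j+1}$. Suppose $s_{i,j}\xrightarrow{\w a}s_{i+1,j}$. The fifth test, applied at $s_{i,j}$, gives $s_{i+1,j+1}\xrightarrow{\w c}s_{i,j}$. The sixth test, applied at $s_{i+1,j+1}$, then gives $s_{i,j+1}\xrightarrow{\w a}s_{i+1,j+1}$. By induction, $s_{i,j}\xrightarrow{\w a}s_{i+1,j}$ for all $i,j$. Each $s_{i,j}$ satisfies exactly one of $\tau_1,\dots,\tau_N$, and by $\gamma$ this defines a tiling of $\mathbb N^2$, a contradiction.

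By compactness there is a finite $\Theta\subseteq\cL_P$ with
\[
\gamma\vDash\bigvee_{(\pi,\omega)\text{ a test}}\ \bigvee_{\theta\in\Theta}\dia{\pi}\Delta_\omega(\theta).
\]
Apply Lemma \ref{LemKernel} to $\Theta$ and each of the six words $\omega$.
\end{proof}

\begin{definition}[the action model $\cA_T$]\label{DefAT}
The events and arrows of $\cA_T$ are as follows.
\begin{enumerate}
\item There are chain events $h_0,\dots,h_D$, with $h_{i+1}\to_0h_i$ and $h_{i+1}\to_1h_i$.
\item Each lasso $(\alpha,\omega)$, with $\alpha\omega=\ell_1\cdots\ell_d$, has its own lasso events $y_0,\dots,y_{d-1}$. For $i<d-1$, the arrows from $y_i$ are
\[
y_i\to_{\ell_{i+1}}y_{i+1},\qquad y_i\to_{1-\ell_{i+1}}h_{D-i-1}.
\]
The event $y_{d-1}$ has a $0$-arrow and a $1$-arrow to $h_{D-d}$, and the back arrow $y_{d-1}\to_{\ell_d}y_{|\alpha|}$.
\end{enumerate}
The actual events are $h_D$ and the eighteen events $y_0$. The precondition is $\gamma$ for $h_D$, $\top$ for the other chain events, and $\kappa$ for all lasso events. Let $\mathcal F$ be the frame of $\cA_T$ with $h_D$ removed.
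\end{definition}

A test $(\pi,\omega)$ accounts for $3|\pi|+6|\omega|$ lasso events. So $\cA_T$ has $31+4\cdot54+2\cdot63=373$ events. Its frame does not depend on $T$.

\begin{lemma}\label{LemFrame}
If $\cC\equiv_P\cA_T$ and $\cC$ has at most $372$ events, then the frame of $\cC$ is isomorphic to $\mathcal F$.
\end{lemma}
\begin{proof}
Every event of $\mathcal F$ is reachable from an actual one. We check that no two events of $\mathcal F$ are bisimilar. The longest path from $h_i$ has length $i$, while every lasso event starts an infinite path. The only chain event among the successors of $y_i$ is $h_{D-i-1}$, so bisimilar lasso events have the same index. Each lasso event has exactly one arrow to a lasso event. Following these arrows from two bisimilar events therefore gives the same sequence of indices and labels. That sequence determines $|\alpha|$ and $\omega$. These determine the lasso, because the six words $\omega$ are distinct.

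Let $\cM$ consist of one actual world with the empty valuation and a loop for every label in $A$. There $\kappa$ is true and $\gamma$ is false, so $\cM\otimes\cA_T$ is a copy of $\mathcal F$. Each of its $372$ worlds is bisimilar to a world of $\cM\otimes\cC$, and no two to the same one. Hence $\cC$ has exactly $372$ events, all of them are enabled, and $\cM\otimes\cC$ is a copy of the frame of $\cC$. Bisimilarity between the two updates is thus a bijection. A bijective bisimulation is an isomorphism, and this one matches the actual worlds.
\end{proof}

\begin{lemma}\label{LemTiling}
If $T$ has a tiling, then no action model over $P$ with at most $372$ events is $P$-equivalent to $\cA_T$.
\end{lemma}
\begin{proof}
Let $f$ be a tiling. We define a Kripke model $\cM$ with empty valuations. Its worlds are the integers $0,\dots,D+N$ and the pairs $(g,\sigma)$ with $g\in\mathbb Z^2$ and $\sigma$ a word of length at most $2$. We identify $(g,\varepsilon)$ with the grid point $g$. The only actual world is the origin $o$. For $\ell\in\{0,1\}$, put $i+1\to_\ell i$, and put $(g,\sigma)\to_\ell(g,\sigma\ell)$ if $|\sigma|<2$. If $|\sigma|=2$, the $\ell$-successors of $(g,\sigma)$ are
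\[
\begin{cases}
g+(1,0),&\sigma\ell=\w a,\\
g+(0,1),&\sigma\ell=\w b,\\
g-(1,1),&\sigma\ell=\w c,\\
\text{all grid points},&\sigma\ell\in\{\w u,\w v\},\\
\text{the integer }D+f(g),&\text{otherwise}.
\end{cases}
\]
The longest $1$-path from a grid point $g$ has length $D+f(g)+3$. So $g\vDash\tau_{f(g)}$. No $1$-path in $\cM$ is longer than $D+N+5$, so $\mu$ holds everywhere. The only world that lacks a $0$-successor or a $1$-successor is the integer $0$, whose distance from $o$ exceeds $D$. Hence $o\vDash\gamma$.

A path from $o$ labelled by a sequence of blocks ends in a grid point. Moreover, for every test $(\pi,\beta\ell)$ and every grid point $g$,
\begin{equation}\label{EqClose}
g\xrightarrow{\beta}s\quad\Longrightarrow\quad s\to_\ell g.
\end{equation}
For the first four tests this holds because the last block of $\beta\ell$ is $\w u$ or $\w v$. For the other two it holds because the displacements of $\w a,\w b,\w c$ sum to zero.

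Suppose that $\cC\equiv_P\cA_T$ has at most $372$ events. By Lemma \ref{LemFrame}, we may take its frame to be $\mathcal F$. Then $(o,h_D)$ is bisimilar to a world $(o,y_0)$ of $\cM\otimes\cC$, where $y_0$ belongs to some lasso with $\alpha\omega=\ell_1\cdots\ell_d$. A path labelled $\ell_1\cdots\ell_{d-1}$ starts at $(o,h_D)$, so one starts at $(o,y_0)$. By Definition \ref{DefAT}, it has the form $(s_0,y_0),\dots,(s_{d-1},y_{d-1})$. The world $s_{|\alpha|}$ is a grid point, so \eqref{EqClose} and the back arrow give
\[
(s_{d-1},y_{d-1})\to_{\ell_d}(s_{|\alpha|},y_{|\alpha|}).
\]
Thus an infinite path starts at $(o,y_0)$. But no path from $(o,h_D)$ is longer than $D$, a contradiction.
\end{proof}

\begin{lemma}\label{LemNoTiling}
If $T$ has no tiling, then some action model $\cB$ over $P$ with frame $\mathcal F$ is $P$-equivalent to $\cA_T$.
\end{lemma}
\begin{proof}
Take the formulas $Q_\omega$ of Lemma \ref{LemSignal}. For a lasso with $\alpha\omega=\ell_1\cdots\ell_d$, let
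\[
\psi_i\coloneqq\begin{cases}
\dia{\ell_{i+1}\cdots\ell_{|\alpha|}}Q_\omega,&0\le i\le|\alpha|,\\
\dia{\ell_{i+1}\cdots\ell_{d-1}}\square_{\ell_d}\lnot Q_\omega,&|\alpha|<i\le d-1.
\end{cases}
\]
Then
\begin{equation}\label{EqPsi}
\psi_i\vDash\lozenge_{\ell_{i+1}}\psi_{i+1}\quad(i<d-1),\qquad\psi_{d-1}=\square_{\ell_d}\lnot\psi_{|\alpha|},
\end{equation}
where the case $i=|\alpha|$ is the first property of $Q_\omega$. In $\cB$, the chain events have precondition $\top$, and
\[
Pre(y_0)\coloneqq\kappa\lor(\gamma\land\psi_0),\qquad Pre(y_i)\coloneqq\kappa\lor(\mu\land\psi_i)\quad(i>0).
\]
By Lemma \ref{LemTree}, it suffices to show $t\cdot\cA_T=t\cdot\cB$ for each $t\in\cT_P$. If $t$ satisfies neither $\kappa$ nor $\gamma$, both sets are empty. Two cases remain.
\begin{description}
\item[Case $t\vDash\kappa$] The event $h_D$ is not enabled, and all events $y_0$ are enabled in both models. The $0$-children and $1$-children of a tree satisfying $\kappa$ falsify $\mu$. So, in either model, a lasso event is enabled at such a child iff the child satisfies $\kappa$. The chain events $h_0,\dots,h_{D-1}$ act identically in the two models. By induction on the height, each lasso event has the same output in both models at every tree satisfying $\kappa$.

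\item[Case $t\vDash\gamma$] Let $c_0\coloneqq(\emptyset,\emptyset)$ and $c_{i+1}\coloneqq(\emptyset,\{(0,c_i),(1,c_i)\})$. Say that $s$ is at level $i$ if a word of length $i$ leads from $t$ to $s$. By $\gamma$, a tree $s$ at level $i\le D$ satisfies $\mu\land\lnot\kappa$, and $s\cdot h_{D-i}=c_{D-i}$. In particular, $t\cdot\cA_T=\{c_D\}$.

We claim that $s\cdot y_i=c_{D-i}$ in $\cB$ whenever $s$ is at level $i$ and $y_i$ is enabled at $s$. Such an $s$ satisfies $\psi_i$. We use downward induction on $i$. For $i=d-1$, the back arrow contributes nothing, because the $\ell_d$-children of $s$ satisfy neither $\kappa$ nor $\psi_{|\alpha|}$. The other two arrows give $c_{D-i}$. For $i<d-1$, the event $y_{i+1}$ is enabled at some $\ell_{i+1}$-child of $s$ by \eqref{EqPsi}, and every such child contributes the same edge $(\ell_{i+1},c_{D-i-1})$. The arrow to the chain contributes $(1-\ell_{i+1},c_{D-i-1})$. This proves the claim.

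By Lemma \ref{LemSignal}, some $y_0$ is enabled at $t$. Hence $t\cdot\cB=\{c_D\}$.\qedhere
\end{description}
\end{proof}

\begin{theorem}\label{TheMin}
Let $P$ be finite and $|A|\ge2$. It is undecidable whether a given action model over $P$ with $373$ events is $P$-equivalent to an action model over $P$ with fewer events. This holds even for inputs with one fixed frame.
\end{theorem}
\begin{proof}
The model $\cA_T$ is computable from $T$. By Lemmas \ref{LemTiling} and \ref{LemNoTiling}, it has a $P$-equivalent model with fewer events iff $T$ has no tiling. Apply Proposition \ref{ProBerger}.
\end{proof}

\begin{remark}
There is no conflict with \cite[Theorem 6]{Li}. The model $\cB$ drops the children at which $\psi_{i+1}$ fails, and this goes unnoticed because $\gamma$ fixes their whole valuation. No formula can do so over an infinite vocabulary.
\end{remark}

\section{The complexities of the two problems}
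\label{SecComp}

\begin{problem}\label{BlemEq}
Given action models $\cA$ and $\cB$ over a finite vocabulary $P$, is $\cA\equiv_P\cB$?
\end{problem}

\begin{proposition}
Problem \ref{BlemEq} is EXPTIME-complete, both when $A$ and $P$ are part of the input and when they are fixed arbitrarily.
\end{proposition}
\begin{proof}
The upper bound is Theorem \ref{TheDecide}. The lower bound is a routine use of the defender's forcing technique \cite{JS}.

Let $I(\xi)$ and $R(\xi,\xi_1,\xi_2)$ be Boolean formulas on strings of $N$ bits. Call a string $c$ derivable if $I(c)$, or if $R(c,c_1,c_2)$ for some derivable $c_1,c_2$. Deciding whether a given $c_0$ is derivable is EXPTIME-hard. Indeed, it expresses acceptance by an alternating machine in polynomial space, and such machines accept exactly the languages in EXPTIME \cite{CKS}.

We use one label $a$ and omit it from the modalities. Let $H\coloneqq3N+2$ and $\rho\coloneqq\lozenge^{H+1}\top$. Read the truth values of $\lozenge(\lozenge^i\top\land\square^{i+1}\bot)$ for $0\le i<H$ as three strings $\xi,\xi_1,\xi_2$ and two bits $\lambda_1,\lambda_2$. Children satisfying $\rho$ do not affect these values. By attaching paths of length at most $H$ as children, we can set the values at will and make $\rho$ true. The attached children falsify $\rho$.

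Take events $x_j^e$, $z^{bb'}$ and $z$, for $j\in\{0,1,2\}$ and bits $e,b,b'$. The arrows are $x_j^0\to z$, $x_j^e\to z^{bb'}$ whenever $b+b'\equiv e\pmod2$, $z^{bb'}\to x_1^b$ and $z^{bb'}\to x_2^{b'}$. The preconditions are
\begin{align*}
Pre(x_0^e)&\coloneqq\square(\rho\to\xi=c_0),&Pre(x_j^e)&\coloneqq\rho\land\lambda_j\quad(j=1,2),\\
Pre(z)&\coloneqq\rho\land I(\xi),&Pre(z^{bb'})&\coloneqq\rho\land\lnot I(\xi)\land R(\xi,\xi_1,\xi_2)\land\phi.
\end{align*}
Here $\phi$ says, bit by bit and for $j=1,2$, that at every $\rho$-child of a $(\rho\land\lambda_j)$-child the string $\xi$ equals the present $\xi_j$. Let $\cA$ and $\cB$ be this model with the single actual event $x_0^0$ and $x_0^1$, respectively. Both have polynomial size.

Call a tree $u$ separating if $\{(a,u)\}\cdot x_j^0\ne\{(a,u)\}\cdot x_j^1$. This does not depend on $j$, and it implies $u\vDash\rho$. We claim that $c$ is derivable iff some separating tree has $\xi=c$.

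Let $u$ be separating with $\xi=c$. If $z$ is enabled at $u$, then $I(c)$. Otherwise the $z^{bb'}$ are enabled, and $\{u\cdot z^{00},u\cdot z^{11}\}\ne\{u\cdot z^{01},u\cdot z^{10}\}$. So $u\cdot z^{bb'}$ depends on both $b$ and $b'$. Hence, for $j=1,2$, some $(\rho\land\lambda_j)$-child $s$ of $u$ has $s\cdot x_j^0\ne s\cdot x_j^1$, and thus has a separating child. By $\phi$ and induction on the height, the strings $\xi_1,\xi_2$ of $u$ are derivable, and so is $c$.

Conversely, if $I(c)$, then any tree with $\rho$ and $\xi=c$ is separating. Otherwise let $R(c,c_1,c_2)$, with separating trees $u_1,u_2$ for $c_1,c_2$. Let $s_j$ satisfy $\rho\land\lambda_j\land\lnot\lambda_{3-j}$ and have $u_j$ as its only $\rho$-child. Then the trees $o_j^e\coloneqq s_j\cdot x_j^e$ satisfy $o_j^0\ne o_j^1$. Let $u$ carry the strings $c,c_1,c_2$ and have exactly the $\rho$-children $s_1,s_2$. The children of $u\cdot z^{bb'}$ form the set $\{o_1^b,o_2^{b'}\}$. So $u\cdot z^{00}$ differs from both $u\cdot z^{01}$ and $u\cdot z^{10}$, and $u$ is separating.

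By the claim and Lemma \ref{LemTree}, $\cA\not\equiv_P\cB$ iff $c_0$ is derivable.
\end{proof}

\begin{problem}\label{BlemMin}
Given an action model $\cA$ over a finite vocabulary $P$ and an integer $K$, is some action model over $P$ with at most $K$ events $P$-equivalent to $\cA$?
\end{problem}

\begin{corollary}\label{CorDepth}
Fix a finite $P$, and let $|A|\ge2$.
\begin{enumerate}
\item Problem \ref{BlemMin} is $\Sigma^0_1$-complete, even for $K=372$.
\item There is no computable function $b$ such that every $\cA$ over $P$ with $373$ events has a $P$-equivalent model with the least possible number of events and with preconditions of depth at most $b(\cA)$.
\end{enumerate}
\end{corollary}
\begin{proof}
1. Enumerate the action models with at most $K$ events, and test each by Theorem \ref{TheDecide}. Hardness follows from Proposition \ref{ProBerger} and Lemmas \ref{LemTiling} and \ref{LemNoTiling}.

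2. Up to logical equivalence, $\cL_P$ has finitely many formulas of a given depth, and they can be listed effectively. Such a function $b$ would therefore reduce the question of Theorem \ref{TheMin} to finitely many runs of Algorithm \ref{AlgMain}.
\end{proof}

\section{Conclusion and Discussion}
\label{SecConc}

Fresh propositions play different roles in the two problems of \cite{Li}. Equivalence changes without them, but it can still be decided in exponential time, with a representative set of trees in place of the canonical Kripke model. Minimization depends on them. Over a finite vocabulary an action model may discard a world whose contribution is duplicated by another, and with two labels this freedom already makes the least number of events uncomputable.

Two questions remain open. Our reduction uses labels to force a path through a lasso, so it does not settle minimization for a single label. Also, we work with arbitrary Kripke models, as \cite{Li} does. If all accessibility relations must be equivalence relations, Lemma \ref{LemTree} no longer applies, and we do not know whether $P$-equivalence is then decidable for two or more labels.

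\end{document}
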